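\documentclass[12pt,a4paper,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Minimax estimation of a circular distribution function with a data-dependent origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution function on the circle is defined only after an origin has been fixed, and Klar, Milo\v sevi\'c and Obradovi\'c have proposed to let the data choose it. This paper determines the first two terms of the minimax mean integrated squared error when both the origin and the estimator may depend on $n$ independent observations in an arbitrary, possibly randomized, way. Over all circular distributions, the minimax risk is
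$\pi/(3n)-(2\kappa/\pi)\,n^{-4/3}+o(n^{-4/3})$.
The constant $\kappa$ is characterized by a variational problem and lies between $0.98$ and $2.43$. If the origin must be independent of the data, the minimax risk is exactly $\pi/\{3(1+\sqrt n)^2\}$.

We also find the exact second-order term over every Sobolev ball of known smoothness $\beta>0$ and known radius. It is the sum of the gain from choosing the origin and the gain from smoothing. The first dominates for $\beta<1$, the second for $\beta>1$, and both contribute for $\beta=1$. Over all distributions, the two-step Fej\'er estimator with any deterministic order misses the term of order $n^{-4/3}$.
\end{abstract}

\section{Introduction}

Building on the solution of the binomial problem by \citet{HL:1950}, \citet{PH:1973} found the minimax estimator of a cumulative distribution function (CDF) on the line under integrated squared error. The empirical CDF already attains the leading term of the minimax risk, so good estimators are distinguished by the second term. \citet{GL:1996} determined this term for smooth distribution functions and thereby showed how much can be gained by smoothing.

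On the circle, the statistician has a further decision to make. Probability has to be accumulated from some origin $\theta$, and the resulting CDF $F^\theta$ is easier to estimate for some origins than for others. The effect of the origin was discussed by \citet{DM:2012} for the von Mises kernel estimator; general kernels are treated in \citet{AG:2024}. In their study of estimators based on Fej\'er polynomials, \citet{KMO:2024} observed that the origin enters the leading term $C(F^\theta)/n$ of the mean integrated squared error (MISE), where
\begin{align}\label{crit}
C(F^\theta)=\int_\theta^{\theta+2\pi}F^\theta(t)\big(1-F^\theta(t)\big)\,dt.
\end{align}
They proposed to minimize the empirical version of \eqref{crit} first and to select the bandwidth afterwards, and they left the interaction of the two choices for future work. These papers analyze particular estimators. They do not say how small the risk can be made, or which of the two choices matters more.

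\smallskip
Our aim is to answer both questions in the minimax sense. The choice of origin changes the order of the second term. With an origin that is fixed, or drawn independently of the data, the second term of the minimax risk over all distributions has the order $n^{-3/2}$ known from the line. With a data-dependent origin it has the order $n^{-4/3}$, and we identify its constant. The same constant appears over Sobolev balls, where it is added to the gain from smoothing. The two gains have equal order precisely for densities with one square-integrable derivative.

The lower bound rests on an information inequality which remains valid when the quantity to be estimated is chosen after seeing the data. For the upper bound, the origin is drawn from a density which is a Fej\'er mean, so that only finitely many harmonics of the risk have to be estimated. A duality argument shows that the two bounds meet.

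\smallskip
Subsection \ref{sec:linear} recalls the linear theory and the tools that we borrow from it. Section \ref{sec:main} decomposes the risk and states the main theorems. The lower bound is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Section \ref{sec:twostep} compares the results with the two-step estimator. Some remarks close the main part, and three auxiliary results are proved in the appendix.

\subsection{Second-order minimax theory in the linear case}\label{sec:linear}

For a normal mean in a bounded interval, \citet{LE:1980} and \citet{BI:1981} showed that the second term of the minimax risk is the least Fisher information of a prior on that interval, which is a principal eigenvalue. Lower bounds of this kind follow from the van Trees inequality \citep{GI:1995}, and matching estimators can be analyzed by the risk identity of \citet{ST:1981}. For distribution functions, \citet{GL:1996} combined second-order theory with the filters and priors of \citet{PI:1980}. Our treatment of the smoothing term follows theirs.

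In these problems the estimand is given in advance. Estimands that depend on the data occur in estimation after selection; see \citet{SS:1986} for Bayes and minimax results. In our problem the selection rule is itself optimized. As a result, the Fisher information of the prior is joined by a maximum, over all origins, of an expression containing the second derivatives of the log-prior.

\section{The minimax risk with a data-dependent origin}\label{sec:main}

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with distribution $P$ on $\T=\R/2\pi\mathbb Z$. For $\theta\le t<\theta+2\pi$, put $F^\theta(t)=P((\theta,t])$, and let $F_n^\theta$ be its empirical counterpart. A \emph{procedure} consists of an origin $\hat\theta$ and a function $\hat F$, both depending measurably on the sample and on an independent randomization. Its risk is
\[
\MISE(P;\hat\theta,\hat F)=E\int_{\hat\theta}^{\hat\theta+2\pi}\big(\hat F(t)-F^{\hat\theta}(t)\big)^2dt .
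\]
For a class $\mathcal Q$ of distributions, let $R_n(\mathcal Q)$ be the infimum of $\sup_{P\in\mathcal Q}\MISE$ over all procedures. Let $R_n^0(\mathcal Q)$ be the same infimum over procedures whose origin depends on the randomization only. Projecting $\hat F$ in $L^2$ onto the nondecreasing functions with values in $[0,1]$ never increases the loss, so these constraints may be imposed or dropped at will.

We write $\mu$ for the uniform distribution on $\T$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. Densities on $\T$ are taken with respect to $\mu$. Further,
\[
T_k(t)=(\cos kt,\sin kt),\qquad \phi_k=E\,T_k(X),\qquad
e_k(\theta)=\frac{(\sin k\theta,-\cos k\theta)}{2k}.
\]
The class of all distributions on $\T$ is denoted by $\cP$. For $\beta,Q>0$, the Sobolev ball is
\[
\cW(\beta,Q)=\Big\{P\in\cP:\ \sum_{k\ge1}k^{2\beta}|\phi_k|^2\le Q\Big\}.
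\]

\subsection{A decomposition of the risk}

Let $S$ be the periodic function with $S(t)=(\pi-t)/2$ on $[0,2\pi)$. Its Fourier series is $\sum_{k\ge1}k^{-1}\sin kt$. Define
\[
H(t)=E\,S(t-X),\qquad G(t)=-\sum_{k\ge1}k^{-2}\phi_k\cdot T_k(t).
\]
Both functions have mean zero, $G'=H$ almost everywhere, and $\|H\|^2=\sum_k|\phi_k|^2/(2k^2)$. Their empirical versions are $H_n$ and $G_n$. The following lemma uses the centering behind the statistic of \citet{WA:1961}.

\begin{lemma}\label{lem:dec}
Write $\hat F(t)=(t-\hat\theta)/(2\pi)+(\hat H(t)-\hat h)/\pi$, where $\hat h\in\R$ and $\int\hat H\,d\mu=0$. Then $\MISE=2r_n/(\pi n)$ with
\begin{align}\label{rn}
r_n=nE\|\hat H-H\|^2+nE\big(\hat h-H(\hat\theta)\big)^2 .
\end{align}
Moreover, $E\,S^2(\theta-X)=\pi^2/12-G(\theta)$, and
\begin{align}\label{Cformula}
C(F^\theta)=\frac2\pi\Big(\frac{\pi^2}{6}-\|H\|^2-G(\theta)-H^2(\theta)\Big).
\end{align}
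\end{lemma}

\begin{proof}
The function $S$ has slope $-1/2$ and jumps of size $\pi$. Hence
$F^\theta(t)=(t-\theta)/(2\pi)+(H(t)-H(\theta))/\pi$.
Since $\hat H-H$ is orthogonal to the constants, \eqref{rn} follows. Next, $S^2(t)=\pi^2/12+\sum_k k^{-2}\cos kt$ for every $t$, which gives the second claim. Finally, $C(F^\theta)/n$ is the risk of $F_n^\theta$, for which $\hat H=H_n$ and $\hat h=H_n(\theta)$.
\end{proof}

When constructing procedures, we need not insist on $\int\hat H\,d\mu=0$, because centering $\hat H$ can only decrease \eqref{rn}. Origins that do not depend on the data can be handled by classical arguments.

\begin{proposition}\label{prop:indep}
For a fixed origin, the minimax risk over $\cP$ is $\pi/\{2(1+\sqrt n)^2\}$. If the origin may be random but is independent of the sample, it is
\[
R_n^0(\cP)=\frac{\pi}{3(1+\sqrt n)^2}.
\]
\end{proposition}

\begin{proof}
The first statement is the result of \citet{PH:1973}. The upper bound uses the binomial minimax estimator at each $t$, and the lower bound uses two-point distributions with atoms close to the two ends of the interval.

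For the second, put $w=1/(1+\sqrt n)$, and take $\hat\theta\sim\mu$, $\hat H=(1-w)H_n$ and $\hat h=\hat H(\hat\theta)$. Since $(1-w)^2=nw^2$,
\[
r_n=2(1-w)^2\big(\pi^2/12-\|H\|^2\big)+2nw^2\|H\|^2=nw^2\pi^2/6
\]
for every $P$. For each origin, this estimator is the posterior mean under the Dirichlet prior with parameter $\sqrt n\,\mu$ \citep{FE:1973}. By rotation invariance, the Bayes risk is the same for all origins. It therefore equals the constant risk above.
\end{proof}

\subsection{The second-order term}

For $m\ge1$, let $\gamma_k=(1-k/(m+1))_+$ be the Fej\'er weights. The Fej\'er mean $\sigma_m(\varphi;\theta)$ multiplies the $k$th harmonic of $\varphi$ by $\gamma_k$. For $x=(x_1,\dots,x_m)\in(\R^2)^m=\R^{2m}$, put
\[
g_x(\theta)=-\sum_{k=1}^m k^{-2}x_k\cdot T_k(\theta),\qquad
D_\theta=\sum_{k=1}^m e_k(\theta)\cdot\nabla_{x_k}.
\]
Thus $D_\theta$ differentiates with respect to $x$ in the direction $e(\theta)=(e_k(\theta))_{k\le m}$. Note that $|g_x|\le2|x|$. Let $\mathcal D_m$ be the set of smooth positive probability densities $\rho$ on $\R^{2m}$ with
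$\int(|x|\rho+|\nabla\rho|^2/\rho+|\nabla^2\rho|)\,dx<\infty$.
Writing $I_x(\theta)=-D_\theta^2\log\rho(x)$, define
\begin{align}\label{J}
J_m(\rho)=\int\Big\{\int I_x\,d\mu+\max_\theta\sigma_m(g_x+I_x;\theta)\Big\}\rho(x)\,dx,
\qquad \kappa_m=\inf_{\rho\in\mathcal D_m}J_m(\rho).
\end{align}
Finally, let $\eta_m=\sum_{k\ge1}(1-\gamma_k^2)/k^2$, which is $O(m^{-1}\log m)$ as $m\to\infty$.

\begin{theorem}\label{thm:all}
The limit $\kappa=\lim_{m\to\infty}\kappa_m$ exists. It satisfies $\kappa_m\le\kappa\le\kappa_m+4\eta_m^{1/3}$ for all $m$, and $0.98<\kappa<2.43$. As $n\to\infty$,
\[
R_n(\cP)=\frac{\pi}{3n}-\frac{2\kappa}{\pi}\,n^{-4/3}+o(n^{-4/3}).
\]
\end{theorem}

By Proposition \ref{prop:indep}, a statistician who chooses the origin without looking at the data needs about $6\kappa\pi^{-2}n^{2/3}$ additional observations to reach the same maximal risk. The next result includes smoothing.

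\begin{theorem}\label{thm:sob}
Fix $\beta,Q>0$, and put
\[
M_n=\Big(\frac{\beta(2\beta+1)}{\beta+1}\,Qn\Big)^{1/(2\beta+1)},\qquad
\Delta_n=\frac{\beta+1}{\beta M_n}.
\]
Then, as $n\to\infty$,
\begin{align*}
R_n(\cW(\beta,Q))&=\frac{\pi}{3n}-\frac{2}{\pi n}\Big\{\kappa n^{-1/3}+\Delta_n+o\big(n^{-1/3}+\Delta_n\big)\Big\},\\
R_n^0(\cW(\beta,Q))&=\frac{\pi}{3n}-\frac{2}{\pi n}\Big\{\Delta_n+o\big(n^{-1/3}+\Delta_n\big)\Big\}.
\end{align*}
\end{theorem}

Theorem \ref{thm:sob} distinguishes three cases.
\begin{enumerate}
\item For $\beta<1$, the expansion is the same as over $\cP$. To second order, knowledge of this much smoothness does not lower the minimax risk.
\item For $\beta>1$, smoothing determines the second term, and a uniformly distributed origin suffices to attain it.
\item For $\beta=1$, the constant $\kappa$ of Theorem \ref{thm:all} is replaced by $\kappa+(16/(3Q))^{1/3}$. Here the ball is defined by a bound on $\int f'^2$, the functional that governs the Fej\'er density estimator in \citet{KMO:2024}.
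\end{enumerate}

The exponent can be understood from \eqref{Cformula}. If the trigonometric moments have size $\eps$, a good origin reduces $r_n$ by $\max G$, which is of first order in $\eps$. A least favorable prior must therefore stay close to $\mu$. But a prior of width $\eps$ permits a gain of order $1/(n\eps^2)$ by shrinkage. The two effects balance at
\[
\eps=n^{-1/3},
\]
and $\eps$ has this meaning from now on.

\section{The lower bound}\label{sec:lower}

We apply the argument of van Trees to the posterior distribution. The target and the direction of differentiation may then both depend on the data. Put $S_\theta=S(\theta-\cdot)$.

\begin{lemma}\label{lem:vt}
Let $\vartheta\in\R^N$ have the prior density $\Lambda=\psi^2$, where $\psi\ge0$ is smooth with compact support. Suppose that the density $f=f_\vartheta$ of $X$ is affine in $\vartheta$, and that it is bounded and at least $1/2$ on this support. For $d\in\R^N$, let $v=\partial_df$ be its derivative in the direction $d$. Then, for every sample and all $\theta$, $d$ and $h\in\R$,
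\[
nE_*\big(h-H(\theta)\big)^2\ge
E_*\Big[2\langle v,S_\theta\rangle-\frac1n\sum_{i=1}^n\frac{v^2(X_i)}{f^2(X_i)}+\frac1n\partial_d^2\log\Lambda\Big],
\]
where $E_*$ denotes posterior expectation.
\end{lemma}

\begin{proof}
Let $L=\Lambda\prod_if(X_i)$. We have $\partial_dH(\theta)=\langle v,S_\theta\rangle$, and integration by parts gives
\[
E_*\big[(h-H(\theta))\,\partial_d\log L\big]=\langle v,S_\theta\rangle,\qquad
E_*(\partial_d\log L)^2=-E_*\partial_d^2\log L.
\]
All terms are integrable because $\Lambda=\psi^2$, and the first two derivatives of $L$ vanish where $\psi=0$. The claim follows on expanding
$E_*\{n^{1/2}(h-H(\theta))-n^{-1/2}\partial_d\log L\}^2\ge0$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\beta>1/2$, $Q>0$ and $m\ge1$. Uniformly over all procedures,
\[
\sup_{P\in\cW(\beta,Q)}r_n\ge\frac{\pi^2}{6}-\big(\kappa_m+4\eta_m^{1/3}\big)\eps-\Delta_n-o(\eps+\Delta_n).
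\]
For procedures whose origin is independent of the sample, the term $(\kappa_m+4\eta_m^{1/3})\eps$ can be omitted.
\end{proposition}

\begin{proof}
\emph{The prior.} Fix $\delta\in(0,1)$ and $s>0$. Let $\chi\ge0$ be a smooth, radially nonincreasing cutoff with compact support, equal to one near zero, and put $\chi_R=\chi(\cdot/R)$. Then $\chi_R^2|\nabla^2\log\chi_R^2|=O(R^{-2})$. Consequently, for $\rho\in\mathcal D_m$, the value of \eqref{J} at the normalized density $\chi_R^2\rho$ tends to $J_m(\rho)$ as $R\to\infty$. Let $z\in\R^{2m}$ have such a density with value at most $\kappa_m+\delta$. Below, $I_z$ refers to this density.

Independently of $z$, let $\xi_1,\xi_2,\ldots\in\R^2$ be i.i.d.\ with density proportional to $\chi_R^2(\xi)e^{-|\xi|^2/2}$. Then $E\xi_k=0$ and $E|\xi_k|^2\le2$. Let $N_k$ be the operator norm of the Hessian of the log-density at $\xi_k$. We take $R$ so large that $EN_k\le1+\delta$. With $M=(1-\delta)M_n$, put
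\[
\tau_k^2=\min\Big\{s^2\eps^2,\ \frac1{2n}\big((M/k)^{\beta+1}-1\big)_+\Big\},\qquad
\phi_k=\eps\gamma_kz_k+\tau_k\xi_k,
\]
and $f=1+2\sum_k\phi_k\cdot T_k$. The parameter is $\vartheta=(z,(\xi_k)_{k<M})$.

We have $\sum_k\tau_k\to0$. Indeed, the sum is at most $s\eps M$, which suffices for $\beta>1$, and it is at most $n^{-1/2}M(1+\log M)$ for $1/2<\beta\le1$. Since $\tau_k\le s\eps$, it follows that
\begin{align}\label{near}
\|f-1\|_\infty=o(1),\qquad \|f-1\|^2=o(\eps),
\end{align}
uniformly on the support of the prior. In particular, $f$ is a density for large $n$.

The expectation of $\sum_kk^{2\beta}\tau_k^2|\xi_k|^2$ is at most
\[
\frac1n\sum_{k<M}\big(M^{\beta+1}k^{\beta-1}-k^{2\beta}\big)\longrightarrow(1-\delta)^{2\beta+1}Q,
\]
and $\sum_kk^{4\beta}\tau_k^4=O(1/M)$ because $\beta>1/2$. The contribution of $z$ to the Sobolev norm is $O(\eps)$. By Hoeffding's inequality, the prior mass outside $\cW(\beta,Q)$ is exponentially small in $M$. Since we may assume $0\le\hat F\le1$, the loss is bounded, and it suffices to bound the Bayes risk.

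\smallskip
\emph{The directions.} Put $\alpha_k=2n\tau_k^2/(1+2n\tau_k^2)$. This sequence is nonincreasing, and
\begin{align}\label{alpha}
1-\alpha_k\le\frac{\eps}{2s^2}+\min\big\{1,(k/M)^{\beta+1}\big\}.
\end{align}
For two angles $\theta,u$, let $b_k=e_k(\theta)-\gamma_ke_k(u)$. Let $d$ be the direction with $z$-component $e(u)/\eps$ and $\xi_k$-components $\alpha_kb_k/\tau_k$. Then $\partial_d\phi_k=e_k(\theta)-(1-\alpha_k)b_k$ for all $k$, so that
\[
v(t)=\sum_k\alpha_k\frac{\sin k(\theta-t)}{k}+\sum_{k\le m}(1-\alpha_k)\gamma_k\frac{\sin k(u-t)}k .
\]
The partial sums of the Fourier series of $S$ are uniformly bounded. By Abel summation, $v$ is bounded uniformly in $n,\theta,u$. Moreover,
\begin{align}
\|S_\theta-v\|^2&=2\sum_k(1-\alpha_k)^2|b_k|^2=O(\eps+\Delta_n),\label{v1}\\
-\frac1n\partial_d^2\log\Lambda&\le\eps I_z(u)+2\sum_k\alpha_k(1-\alpha_k)|b_k|^2N_k.\label{v2}
\end{align}
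Write $1/f=1-(f-1)+(f-1)^2/f$, and recall that $\int S_\theta^2(f-1)\,d\mu=-G(\theta)$. Then \eqref{near}, \eqref{v1} and the Cauchy--Schwarz inequality yield
\begin{align}\label{v3}
2\langle v,S_\theta\rangle-\int\frac{v^2}{f}\,d\mu
=\frac{\pi^2}{12}-\|S_\theta-v\|^2-G(\theta)+o(\eps+\Delta_n),
\end{align}
uniformly in $\vartheta,\theta,u$. The functions $v^2/f^2$ are uniformly bounded, and they are Lipschitz in $(\theta,u)$ with constant $O(M)$. Hoeffding's inequality on a grid of mesh $1/n$, applied for given $\vartheta$, shows that
\begin{align}\label{v4}
E\sup_{\theta,u}\Big|\frac1n\sum_i\frac{v^2(X_i)}{f^2(X_i)}-\int\frac{v^2}f\,d\mu\Big|
=O\Big(\sqrt{\frac{\log n}{n}}\Big)=o(\eps).
\end{align}

\smallskip
\emph{Averaging.} Given the sample and the randomization, apply Lemma \ref{lem:vt} with $\theta=\hat\theta$ and $h=\hat h$. Then average over $u$ with respect to the Fej\'er kernel of order $m$ centered at $\hat\theta$. This turns $I_z(u)$ into $\sigma_m(I_z;\hat\theta)$. It turns
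\[
|b_k|^2=\frac{1-2\gamma_k\cos k(\hat\theta-u)+\gamma_k^2}{4k^2}
\quad\text{into}\quad\frac{1-\gamma_k^2}{4k^2},
\]
which does not depend on $\hat\theta$. Taking expectations and using \eqref{v1}--\eqref{v4}, we obtain
\begin{align}\label{key}
nE\big(\hat h-H(\hat\theta)\big)^2\ge\frac{\pi^2}{12}-E\big[G(\hat\theta)+\eps\sigma_m(I_z;\hat\theta)\big]
-\frac{1+\delta}{2}\Sigma_n-o(\eps+\Delta_n),
\end{align}
where, by \eqref{alpha},
\[
\Sigma_n=\sum_k\frac{(1-\gamma_k^2)(1-\alpha_k)}{k^2}\le\frac{\eta_m\eps}{2s^2}+\frac{1+o(1)}{1-\delta}\,\Delta_n .
\]
Inequality \eqref{key} also holds with $(\hat\theta,\hat h)$ replaced by $(t,\hat H(t))$, uniformly in $t$. We integrate this version over $t$ and add it to \eqref{key}. Since $\int G\,d\mu=0$ and
\[
E\|G-\eps\sigma_m(g_z)\|_\infty\le\sum_kk^{-2}\tau_kE|\xi_k|\le3s\eps,
\]
the Bayes value of $r_n$ is at least
\[
\frac{\pi^2}{6}-(\kappa_m+\delta+3s)\eps-(1+\delta)\Sigma_n-o(\eps+\Delta_n).
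\]
The first claim follows with $s=\eta_m^{1/3}$ and $\delta\to0$.

If $\hat\theta$ is independent of the sample, we omit $z$ and put $\gamma_k=0$ for all $k\ge1$, so that $\eta_m$ becomes $\pi^2/6$. The expectation on the right of \eqref{key} is then $E\,G(\hat\theta)=0$. Letting $s\to\infty$ and $\delta\to0$ proves the second claim.
\end{proof}

\section{Procedures attaining the bound}\label{sec:upper}

\subsection{The dual problem}

Fix $m$. A \emph{rule} is a triple $A=(p,a,c)$ of smooth functions of $(\theta,x)\in\T\times\R^{2m}$ with the following properties.
\begin{enumerate}
\item The three functions are bounded, and so is each of their derivatives.
\item For each $x$, $p(\cdot,x)$ is a density on $\T$ and a trigonometric polynomial of degree at most $m$. Moreover, $\inf p>0$.
\item There are $C_1,C_2>0$ with $\int p(\cdot,x)g_x\,d\mu\ge C_1|x|-C_2$ for all $x$.
\end{enumerate}
The function $p$ will generate the origin, and $a$ and $c$ will give shrinkage corrections. The \emph{gain} of a rule is
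\[
\Gamma_A(x)=\int\Big\{pg_x-D_\theta^2p-2D_\theta c-\frac{c^2}{p}-2D_\theta a-a^2\Big\}\,d\mu(\theta).
\]
The following lemma is proved in Appendix \ref{app:dual}.

\begin{lemma}\label{lem:dual}
For every $\kappa'<\kappa_m$, there is a rule $A$ with $\Gamma_A(x)\ge\kappa'$ for all $x\in\R^{2m}$.
\end{lemma}

\subsection{Construction and asymptotic expansion of the risk}

For weights $\lambda_k$, write
\[
S^\lambda(t)=\sum_k\lambda_k\frac{\sin kt}{k},\quad W=S-S^\lambda,\quad
\tilde H(t)=\frac1n\sum_iS^\lambda(t-X_i),\quad B(t)=E\,W(t-X).
\]
Thus $\tilde H$ is a kernel estimator of $H$ with bias $-B$. For $\lambda_k=(1-(k/M_n)^{\beta+1})_+$ we have $(1-\lambda_k)^2/k^2\le k^{2\beta}M_n^{-2\beta-2}$. Hence, on $\cW(\beta,Q)$,
\begin{align}\label{pinsker}
2\|S^\lambda\|^2+2n\|B\|^2\le\sum_k\frac{\lambda_k^2}{k^2}+\frac{nQ}{M_n^{2\beta+2}}
=\frac{\pi^2}{6}-\Delta_n+o(\Delta_n).
\end{align}
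In the last step we used
\[
M_n\sum_k\frac{1-\lambda_k^2}{k^2}\to1+\frac2\beta-\frac1{2\beta+1},\qquad
\frac{nQ}{M_n^{2\beta+1}}=\frac1\beta-\frac1{2\beta+1}.
\]

We treat two cases simultaneously.
\begin{itemize}
\item[(I)] $P\in\cP$, and there is no smoothing: $\lambda_k=1$, $S^\lambda=S$ and $W=B=0$.
\item[(II)] $P\in\cW(1,Q)$ and $\lambda_k=(1-k^2/M_n^2)_+$. Here $1/M_n$ is a constant multiple of $\eps$, and $\|B\|=O(\eps^2)$.
\end{itemize}
Define $\hat x=(\hat x_k)_{k\le m}$ by
\begin{align}\label{xhat}
\hat x_k=\frac{1}{n\eps}\sum_iT_k(X_i)+\frac{2k^2}{(n-1)\eps}\sum_{i\ne j}\int W(t-X_i)W(t-X_j)T_k(t)\,d\mu(t),
\end{align}
and put $\bar x=E\hat x$. Then $\eps g_{\bar x}$ is the sum of the harmonics $1,\dots,m$ of $G-nB^2$. In case (II), the statistic $\hat x$ therefore takes account of both the variance and the squared smoothing bias at each possible origin.

Given a rule $A$, draw $\hat\theta$ from the density $p(\cdot,\hat x)$, and put
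\begin{align}\label{proc}
\hat H(t)=\tilde H(t)+\eps^2a(t,\hat x),\qquad
\hat h=\tilde H(\hat\theta)+\eps^2\,\frac{c(\hat\theta,\hat x)}{p(\hat\theta,\hat x)} .
\end{align}
To expand the risk, we use the notation
\[
y_\theta=S^\lambda(\theta-\cdot)-E\,S^\lambda(\theta-X),\quad
Y_\theta=n^{-1/2}\sum_iy_\theta(X_i),\quad
e^P(\theta)=\big(E\,y_\theta(X)T_k(X)\big)_{k\le m}.
\]
The next lemma takes the place of Stein's identity. It is proved in Appendix \ref{app:mom}.

\begin{lemma}\label{lem:mom}
Let $\varphi:\R^{2m}\to\R$ and its derivatives up to order three be bounded by a given constant. In cases {\rm(I)} and {\rm(II)}, uniformly in $P$, $\theta$ and $\varphi$, we have $E|\hat x-\bar x|^2=O(\eps)$ and
\begin{align*}
E\,Y_\theta\varphi(\hat x)&=\eps^{1/2}\,\nabla\varphi(\bar x)\cdot e^P(\theta)+O(\eps),\\
E\,Y_\theta^2\varphi(\hat x)&=E\,y_\theta^2(X)\;E\varphi(\hat x)+\eps\,\nabla^2\varphi(\bar x)[e^P(\theta),e^P(\theta)]+O(\eps^{3/2}).
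\end{align*}
\end{lemma}

\begin{proposition}\label{prop:upper}
Let $A$ be a rule with $\Gamma_A\ge\kappa'$. In cases {\rm(I)} and {\rm(II)}, the procedure \eqref{proc} satisfies, uniformly in $P$,
\[
r_n\le2\|S^\lambda\|^2+2n\|B\|^2-\kappa'\eps-\tfrac14\|H\|^2+O(\eps^{3/2}).
\]
\end{proposition}

\begin{proof}
We write $\mathcal E$ for any term that is $O(\eps\|H\|+\eps^{3/2})$ uniformly in $P$. Since
$\sqrt n\,(\tilde H-H)(\theta)=Y_\theta-\sqrt nB(\theta)$ and $\sqrt n\,\eps^2=\eps^{1/2}$,
\begin{align}\label{expand}
nE\big(\hat h-H(\hat\theta)\big)^2=\int E\Big[&pY_\theta^2+2\eps^{1/2}cY_\theta+\eps\frac{c^2}{p}+npB^2\nonumber\\
&-2\sqrt nB\big(pY_\theta+\eps^{1/2}c\big)\Big]d\mu(\theta),
\end{align}
where $p$ and $c$ are evaluated at $(\theta,\hat x)$. We insert Lemma \ref{lem:mom} and make three simplifications.

First, the function $\theta\mapsto E[S^\lambda(\theta-X)e^{ikX}]$ has the Fourier coefficients
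$\lambda_{|j|}(2ij)^{-1}Ee^{i(k-j)X}$, $j\ne0$. If $\R^2$ is identified with $\mathbb C$, the term $j=k$ is $\lambda_ke_k(\theta)$. For $k\le m$, the sum of the other terms has norm $O(\|H\|)$. Also $|\phi_k|=O(\|H\|)$ and $1-\lambda_k=O(\eps^2)$. Thus
\[
\|e^P-e\|=O(\|H\|+\eps^2).
\]
As $e^P$ is bounded and $\sqrt n\|B\|=O(\eps^{1/2})$, replacing $e^P$ by $e$ changes \eqref{expand} by $\mathcal E$.

Second, the last term of \eqref{expand} is now $-2\eps^{-1}\langle B,\zeta\rangle+\mathcal E$, where $\zeta(\theta)=(D_\theta p+c)(\theta,\bar x)$. It vanishes in case (I). In case (II), the inequality $1-\lambda_k\le k^2/M_n^2$ gives $|\langle B,\zeta\rangle|\le M_n^{-2}\|H\|\|\zeta''\|$. Hence this term is $\mathcal E$.

Third, $E\,y_\theta^2(X)=E\,S^\lambda(\theta-X)^2-(H-B)^2(\theta)$. The density $\bar p=E\,p(\cdot,\hat x)$ is a trigonometric polynomial of degree at most $m$. The Fourier coefficients of order at most $m$ of $S^2-(S^\lambda)^2=W(S+S^\lambda)$ are $O(\sum_j(1-\lambda_j)/j^2)=O(\eps)$. By Lemma \ref{lem:dec} and the description of $g_{\bar x}$,
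\begin{align*}
\int\bar p(\theta)\big\{E\,S^\lambda(\theta-X)^2+nB^2(\theta)\big\}d\mu(\theta)
&=\|S^\lambda\|^2-\langle\bar p,G-nB^2\rangle+\mathcal E\\
&=\|S^\lambda\|^2+n\|B\|^2-\eps\langle\bar p,g_{\bar x}\rangle+\mathcal E.
\end{align*}

Since $E|\hat x-\bar x|=O(\eps^{1/2})$, we may replace $\bar x$ by $\hat x$ under the expectation, both in $g_{\bar x}$ and in the derivatives of $p$ and $c$. Therefore \eqref{expand} equals
\begin{align*}
&\|S^\lambda\|^2+n\|B\|^2-\int\bar p\,(H-B)^2d\mu\\
&\qquad-\eps E\int\Big\{pg_{\hat x}-D_\theta^2p-2D_\theta c-\frac{c^2}p\Big\}(\theta,\hat x)\,d\mu(\theta)+\mathcal E.
\end{align*}
The same calculation with $(1,a)$ in place of $(p,c)$ gives $nE\|\hat H-H\|^2$. Adding the two expressions, we find
\[
r_n\le2\|S^\lambda\|^2+2n\|B\|^2-\eps E\,\Gamma_A(\hat x)-\|H-B\|^2+\mathcal E.
\]
Finally, $\|H-B\|^2\ge\frac12\|H\|^2-O(\eps^4)$ and $\mathcal E\le\frac14\|H\|^2+O(\eps^{3/2})$.
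\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Put $\ell_n=\{\pi^2/6-\pi nR_n(\cP)/2\}/\eps$. Lemma \ref{lem:dual} and case (I) of Proposition \ref{prop:upper} give $\liminf\ell_n\ge\kappa_m$. Proposition \ref{prop:lower} with $\beta=3/4$, for which $\Delta_n=o(\eps)$, gives $\limsup\ell_n\le\kappa_m+4\eta_m^{1/3}$. Both inequalities hold for every $m$, and $\eta_m\to0$. Hence $\ell_n$ and $\kappa_m$ converge to a common limit $\kappa$. Its finiteness and the numerical bounds follow from Lemma \ref{lem:num} in Appendix \ref{app:num}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sob}]
For $\beta>1/2$, both lower bounds follow from Proposition \ref{prop:lower}, with $m\to\infty$ in the first. For $\beta\le1/2$, we use $\cW(3/4,Q)\subset\cW(\beta,Q)$ and note that $\Delta_n=o(\eps)$ for both classes.

The procedure with $\hat\theta\sim\mu$, $\hat H=\tilde H$ and $\hat h=\tilde H(\hat\theta)$ has $r_n\le2\|S^\lambda\|^2+2n\|B\|^2$. By \eqref{pinsker}, this proves the upper bound for $R_n^0$. It also proves the one for $R_n$ if $\beta>1$, since then $\eps=o(\Delta_n)$. For $\beta<1$, the upper bound for $R_n$ follows from Theorem \ref{thm:all}. For $\beta=1$, it follows from Lemma \ref{lem:dual}, case (II) of Proposition \ref{prop:upper} and \eqref{pinsker}.
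\end{proof}

\begin{remark}\label{rem:explicit}
A fixed fraction of the optimal gain is attained by an explicit rule. For $m=1$ and $u=(1+|x|^2)^{1/2}$, take
\[
p=1-0.9\,x\cdot T_1(\theta)/u,\qquad a=-x\cdot e_1(\theta)/u,\qquad c=pa.
\]
In case {\rm(I)}, the origin is then drawn from a cardioid distribution pointing away from the sample mean direction, and the first harmonic of $H_n$ is shrunk. Direct integration gives
\[
\Gamma_A=0.45\,u+\frac{0.05}{u}+\frac1{4u^2}+\frac1{2u^3}-\frac14>0.71 .
\]
\end{remark}

\section{Comparison with the two-step estimator}\label{sec:twostep}

\citet{KMO:2024} take as origin the midpoint of the arc on which $C(F_n^\theta)$ is minimal, and integrate the Fej\'er density estimator from there. If its order is $N$, this means $\hat H=\sigma_N(H_n)$ and $\hat h=\hat H(\hat\theta)$. We let $N=\infty$ stand for the empirical CDF.

\begin{proposition}\label{prop:twostep}
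For every deterministic sequence $N=N_n\le\infty$, the two-step estimator satisfies
\[
\sup_{P\in\cP}\MISE\ge\frac{\pi}{3n}-O\big(n^{-3/2}\sqrt{\log n}\big).
\]
\end{proposition}

\begin{proof}
If $N+1\le n/4$, let $P$ be a point mass. Whatever the origin, the loss is at least $(2/\pi)\|\sigma_N(S)-S\|^2\ge1/(\pi(N+1))>\pi/(3n)$.

Otherwise, obtain $P$ from $\mu$ by moving the mass of $(-\omega,\omega)$ in equal parts to $\pm\omega$, where $\omega^2=C_0\sqrt{(\log n)/n}$. Then $H(t)=-t/2$ on $[-\omega,\omega)$ and $H=0$ elsewhere. Since $G'=H$, the function $G+H^2$ takes only two values, and its value on this arc is larger by $\omega^2/4$. By \eqref{Cformula}, $C(F^0)=\pi/3-O(\omega^2)$.

We have $|C(F_n^\theta)-C(F^\theta)|\le4\pi\|F_n^0-F^0\|_\infty$, and $C(F_n^\theta)$ is constant between consecutive observations. Let $C_0$ be large. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, with probability $1-O(n^{-2})$ both atoms are observed and the set of minimizers is $[-\omega,\omega)$. On this event $\hat\theta=0$, so the risk differs by $O(n^{-2})$ from the risk with the fixed origin $0$.

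The latter is at least the integrated variance. Integrating the Fej\'er kernel shows that $|\sigma_N(S;t)-S(t)|=O(\min\{1,1/(N|t|)\})$ for $0<|t|\le\pi$. Hence
\[
\int|\sigma_N(S)-S|\,d\mu+E|\sigma_N(S;-X)-S(-X)|=O(n^{-1}\log n).
\]
The integrated variance is therefore $C(F^0)/n+O(n^{-2}\log n)$, and the claim follows.
\end{proof}

The two-step estimator is designed for distributions with a clearly best origin. For those, a widely spread random origin as in Remark \ref{rem:explicit} is wasteful. The next result shows that second-order minimaxity does not force this loss.

\begin{proposition}\label{prop:both}
There is a sequence of procedures whose maximal risk over $\cP$ has the expansion of Theorem \ref{thm:all}, and for which
$n\MISE\le\inf_\theta C(F^\theta)+o(1)$ uniformly in $P\in\cP$.
\end{proposition}

\begin{proof}
The variable $S(\theta-X)-H(\theta)$ is congruent modulo $\pi$ to $S(\theta+2H(\theta)-X)$, and $|S|\le\pi/2$. Thus $\Var S(\theta-X)\ge\pi^2/12-\max G$. By \eqref{Cformula},
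\[
\frac\pi2\inf_\theta C(F^\theta)=r^*:=\frac{\pi^2}6-\|H\|^2-\max G.
\]
By the DKW inequality, $V=\sqrt n\|H_n-H\|_\infty$ has sub-Gaussian tails, uniformly in $n$ and $P$. Also $\|G_n-G\|_\infty\le\pi V/\sqrt n$.

Fix $\kappa'<\kappa$. The first procedure is \eqref{proc} in case (I), with a rule of gain at least $\kappa'$. The second is the empirical CDF with an origin drawn from the density proportional to $\exp(n^{1/4}G_n)$. This density is at most $p^*\exp(2\pi n^{-1/4}V)$, where $p^*$ is the density proportional to $\exp(n^{1/4}G)$. Since $G$ is Lipschitz with constant $\pi/2$,
\[
\int p^*G\,d\mu\ge n^{-1/4}\log\int e^{n^{1/4}G}d\mu\ge\max G-O(n^{-1/4}\log n).
\]
Hence the second procedure has $r_n\le r^*+O(n^{-1/4}\log n)$.

Use the second procedure with probability $w(\|H_n\|)$, where $w(t)=\min\{1,(n^{1/10}t-2)_+\}$, and the first otherwise. For both, $n$ times the loss is $O(1+V^2)$. Replacing $w(\|H_n\|)$ by $w(\|H\|)$ therefore changes $r_n$ by $O(n^{-2/5})=o(\eps)$. If $w(\|H\|)>0$, then $r^*\le\pi^2/6-4n^{-1/5}$. Consequently, the combined procedure has $r_n\le\pi^2/6-\kappa'\eps+o(\eps)$ for all $P$. If $w(\|H\|)<1$, then $r^*=\pi^2/6-O(n^{-1/10})$. Thus we also have $r_n\le r^*+o(1)$ for all $P$. It remains to let $\kappa'\uparrow\kappa$ sufficiently slowly.
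\end{proof}

\section{Concluding remarks}

For the worst case over all circular distributions, the effect of the origin has two parts. Drawing it at random lowers the leading term of the risk from $\pi/(2n)$ to $\pi/(3n)$. Letting it depend on the data yields a further gain of exact order $n^{-4/3}$. Over Sobolev balls, this gain outweighs that of smoothing if the density has less than one derivative, and is outweighed by it if the density has more. At one derivative, both gains can be collected in full by an origin that responds to the estimated smoothing bias.

Several questions remain. We have no closed form for $\kappa$, and the rules that approach it come from a separation argument, so a numerical solution of \eqref{J} would be useful. The procedures for $\beta\ge1$ require knowledge of $\beta$ and $Q$, and we have not studied adaptation to these parameters. The finite-sample behavior of the procedures is also still to be examined.

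\part*{Appendix}
\appendix

\section{Bounds for the constant}\label{app:num}

\begin{lemma}\label{lem:num}
We have $\kappa_1>0.98$, and $0\le\kappa_m\le\pi^2/12+(\pi^3/12)^{1/2}<2.43$ for all $m$.
\end{lemma}

\begin{proof}
Integration by parts gives $\int I_x(\theta)\rho\,dx=\int(D_\theta\rho)^2/\rho\,dx$. Since a maximum is at least the mean, $J_m\ge0$.

For $m=1$, the function $I_x$ contains only the harmonics $0$ and $2$, its mean is $-\frac18\operatorname{div}\nabla\log\rho$, and $\max_\theta\sigma_1(g_x;\theta)=|x|/2$. With $\rho=\psi^2$, this yields
\[
J_1(\rho)=\int_{\R^2}\Big(|\nabla\psi|^2+\frac{|x|}{2}\psi^2\Big)dx.
\]
Expanding $\int|\nabla\psi+K\psi|^2dx\ge0$ for the vector field $K(x)=x/(2\sqrt{|x|})$, we obtain
\[
J_1(\rho)\ge\min_{r>0}\Big(\frac{3}{4\sqrt r}+\frac r4\Big)=\frac34\Big(\frac32\Big)^{2/3}>0.98 .
\]

For the upper bound, let $\rho$ be standard normal. Then $I_x=\sum_{k\le m}(4k^2)^{-1}\le\pi^2/24$. Since $1-\cos kt\le k^2(1-\cos t)$, the increments of the Gaussian process $g_x$ have no larger variance than those of $(\pi^2/6)^{1/2}x_1\cdot T_1$. The Sudakov--Fernique inequality gives
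\[
E\max\sigma_m(g_x)\le E\max g_x\le(\pi^2/6)^{1/2}E|x_1|=(\pi^3/12)^{1/2}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

The rules form a convex set, and $A\mapsto\Gamma_A(x)$ is concave because $c^2/p$ is jointly convex. Each $\Gamma_A$ is continuous and grows at least linearly as $|x|\to\infty$. One rule is $(\sigma_m(q_0),0,0)$ with $q_0=1+g_x/\{4(1+|x|^2)^{1/2}\}$.

\smallskip
\emph{Step 1: $\sup_A\int\Gamma_A\rho\,dx\ge J_m(\rho)$ for $\rho\in\mathcal D_m$.}
Put $L=D_\theta\log\rho$, so that $D_\theta^2\rho=(L^2-I_x)\rho$. Integration by parts gives
\[
\int\Gamma_A\rho\,dx=\iint\Big\{I_x+p\,(g_x+I_x)-p\Big(\frac cp-L\Big)^2-(a-L)^2\Big\}\rho\,d\mu\,dx .
\]
For given $p$, the two squares can be made arbitrarily small. To do so, take $c=pa$, where $a$ is a smooth function of compact support that approximates $L$ in $L^2(\mu\otimes\rho)$.

The function $\Phi(\theta,x)=\sigma_m(g_x+I_x;\theta)$ is smooth, and $\max_\theta|\Phi|$ is $\rho$-integrable. With a cutoff $\chi_R$ as in Section \ref{sec:lower}, let
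\[
q=\chi_R\,\frac{e^{s\Phi}}{\int e^{s\Phi}d\mu}+(1-\chi_R)\,q_0,\qquad p=\sigma_m(q).
\]
This $p$ is admissible in a rule, and $\int p\,(g_x+I_x)\,d\mu=\int q\Phi\,d\mu$. Letting $s\to\infty$ and then $R\to\infty$ proves the claim by dominated convergence.

\smallskip
\emph{Step 2: $\sup_A\int\Gamma_A\,d\nu\ge\kappa_m$ for every probability measure $\nu$ on the compactification $\R^{2m}\cup\{\infty\}$.}
Here $\Gamma_A(\infty)=\infty$. The claim is clear unless $\nu$ is concentrated on $\R^{2m}$ and has a finite first moment. In that case, let $Z$ be standard normal, and let $\rho$ be the convolution of $\nu$ with the law of $\delta Z$. Then $\rho\in\mathcal D_m$. If $A$ is a rule, so is $A^\delta(\theta,x)=E\,A(\theta,x+\delta Z)$. By concavity and $|g_x|\le2|x|$,
\[
\Gamma_{A^\delta}(x)\ge E\,\Gamma_A(x+\delta Z)-2\delta E|Z|.
\]
Integrate with respect to $\nu$, apply Step 1, and let $\delta\to0$.

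\smallskip
\emph{Step 3: separation.}
Let $\mathcal C$ be the set of continuous real functions on the compactification that lie below some $\Gamma_A$. It is convex. Suppose that it does not meet the open convex set $\{\varphi:\min\varphi>\kappa'\}$. By the Hahn--Banach and Riesz theorems, there is then a probability measure $\nu$ with $\int\varphi\,d\nu\le\kappa'$ for all $\varphi\in\mathcal C$. Taking $\varphi=\min\{\Gamma_A,N\}$ and $N\to\infty$ contradicts Step 2. \qed

\section{Proof of Lemma \ref{lem:mom}}\label{app:mom}

Recall that $n=\eps^{-3}$. The functions $y_\theta$ are uniformly bounded, by Abel summation in case (II). We write $y_i=y_\theta(X_i)$ and $W_i=W(\cdot-X_i)-B$. The Hoeffding decomposition of \eqref{xhat} is $\hat x=\bar x+\sum_il_i+\sum_{i<j}\omega_{ij}$, with $k$th components
\[
l_{i,k}=\eps^2\big(T_k(X_i)-\phi_k\big)+\frac{4k^2}{\eps}\int W_iBT_k\,d\mu,\qquad
\omega_{ij,k}=\frac{4k^2}{(n-1)\eps}\int W_iW_jT_k\,d\mu .
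\]
Put $U(t)=E\,y_1W_1(t)$. We first show that
\begin{align}\label{orders}
\begin{gathered}
|l_i|=O(\eps^{3/2}),\qquad|\omega_{ij}|=O(\eps^3),\qquad\|U\|^2=O(\eps^3),\\
E|l_i|^2=O(\eps^4),\qquad E|\omega_{ij}|^2=O(\eps^7).
\end{gathered}
\end{align}
In case (I) this is immediate. In case (II), $P$ has a density $f$ whose Fourier coefficients are absolutely summable, uniformly in $P$. In particular, $f$ is uniformly bounded. The sine coefficients of $W$ satisfy $0\le w_j\le\min\{j/M_n^2,1/j\}$. Hence
\[
\max_jw_j=O(\eps),\qquad\sum_jw_j^2=O(\eps),\qquad\sum_j\big(w_j^4+j^{-2}w_j^2\big)=O(\eps^3).
\]
Thus $\|W_i\|=O(\eps^{1/2})$. Together with $\|B\|=O(\eps^2)$, this gives the first two bounds in \eqref{orders}. As $f$ is bounded, Parseval's identity gives
\[
E\Big|\int W_1BT_k\,d\mu\Big|^2=O\big(\max_jw_j^2\,\|B\|^2\big),\qquad
E\Big|\int W_1W_2T_k\,d\mu\Big|^2=O\Big(\sum_jw_j^4\Big),
\]
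and the last two bounds follow.

For the third bound, note that $U$ is the convolution of $W$ with $y_\theta f$. The $j$th Fourier coefficient of $y_\theta$ is $O(1/(1+|j|))$. The same holds for $y_\theta f$. To see this, use $|j|\le|j-j'|+|j'|$ in the convolution of the coefficients, and apply the Cauchy--Schwarz inequality and $\sum_jj^2|\phi_j|^2\le Q$ to the second part. Hence $\|U\|^2=O(\sum_jj^{-2}w_j^2)$, and \eqref{orders} is proved. By orthogonality,
\[
E|\hat x-\bar x|^2=O(n\eps^4+n^2\eps^7)=O(\eps).
\]

Next, write
\[
\hat x=x'+Z_1+Z_2+\omega_{12},\qquad Z_i=l_i+\sum_{j\ge3}\omega_{ij},
\]
where $x'$ depends only on $X_3,\dots,X_n$ and $E|x'-\bar x|^2=O(\eps)$. By \eqref{orders}, $E|Z_i|^2=O(\eps^4)$. Given $X_i$, the terms $\omega_{ij}$ are independent, centered and $O(\eps^3)$, so that $E|Z_i|^3=O(\eps^{9/2})$. Furthermore,
\[
b:=E[y_1Z_1\mid X_3,\dots,X_n]=\eps^2e^P(\theta)+b',
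\]
where
\[
b'_k=\frac{4k^2}{\eps}\int U\Big(B+\frac1{n-1}\sum_{j\ge3}W_j\Big)T_k\,d\mu,\qquad E|b'|^2=O(\eps^5).
\]
We also have $E\,y_1y_2\omega_{12}=O(\eps^2\|U\|^2)=O(\eps^5)$.

By symmetry, $E\,Y_\theta\varphi(\hat x)=\sqrt n\,E\,y_1\varphi(\hat x)$. A first-order Taylor expansion at $x'$ gives
\[
E\,y_1\varphi(\hat x)=E\,\nabla\varphi(x')\cdot b+O(\eps^4)=\eps^2\,\nabla\varphi(\bar x)\cdot e^P(\theta)+O(\eps^{5/2}).
\]
This is the first expansion of the lemma. For the second,
\[
E\,Y_\theta^2\varphi(\hat x)=E\,y_1^2\varphi(\hat x)+(n-1)\,E\,y_1y_2\varphi(\hat x).
\]
The first summand is $E\,y_1^2\;E\varphi(\hat x)+O(\eps^2)$, because $E|\hat x-x'|=O(\eps^2)$. In the second, expand $\varphi$ to second order at $x'$. The remainder contributes $O(\eps^{9/2})$ to $E\,y_1y_2\varphi(\hat x)$, and the terms containing $\omega_{12}$ contribute $O(\eps^5)$. Terms that do not involve both $X_1$ and $X_2$ contribute zero. Since $(y_1,Z_1)$ and $(y_2,Z_2)$ are independent given $X_3,\dots,X_n$, we are left with
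\begin{align*}
E\,y_1y_2\varphi(\hat x)&=E\,\nabla^2\varphi(x')[b,b]+O(\eps^{9/2})\\
&=\eps^4\,\nabla^2\varphi(\bar x)[e^P(\theta),e^P(\theta)]+O(\eps^{9/2}).
\end{align*}
Multiplying by $n-1$ completes the proof. \qed

\end{document}
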